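# STABLE EXTENSION OF SMOOTH FUNCTIONS FROM ARBITRARY DATA ON DIFFUSION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from a point-cloud, the smoothness of a target function is often measured by its degree of approximation by eigenfunctions of a diffusion operator. For quasi-uniform training sets, Chui and Mhaskar constructed linear interpolants of nearly minimal norm. For the classical Hölder classes, Fefferman proved that no condition on the training set is needed. We determine what becomes of Fefferman's theorem for diffusion smoothness. On every diffusion space that satisfies a Leibniz inequality, we construct linear extension operators from arbitrary sets with at most a logarithmic loss. Without such an inequality the theorem can fail, and on manifolds of finite smoothness we find the exact loss. For a generic $C^k$ metric, $k\ge2$, on a closed manifold of dimension $d\ge 3$, the supremum of the smoothness that a linear, or merely Lipschitz continuous, method can guarantee for data of smoothness $a$ is
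$$\min\{a,\ \max\{k+2,\ a-d/2\}\}.$$
For the same metrics, the finiteness principle fails at every order above $k+2$.

## 1. INTRODUCTION

Many problems of data analysis ask for a function on a point-cloud when its values are known only on a training subset $\mathcal C$. The cloud is usually modeled by a manifold, or by a more general space $\mathbb X$, for which no coordinates are available. What can be computed is a diffusion operator. Smoothness is therefore defined through this operator: a function belongs to the class $B^a$ if it is approximated within $O(N^{-a})$ by combinations of eigenfunctions of frequency at most $N$ [19]. One would like to extend the training values to a function that is nearly as smooth as they permit, by a procedure that is linear, or at least stable.

Chui and Mhaskar [7] solved this problem for training sets that carry a suitable quadrature formula and whose mesh norm is comparable to their minimal separation. Their interpolant is linear, and its norm is within a constant factor of the least possible [7, (4.10)]. Actual training sets have clusters and gaps on many scales. In Euclidean space this causes no loss. Following Whitney [27] and Brudnyi and Shvartsman [3], Fefferman proved that the Hölder classes admit bounded linear extension operators from *every* set [10]. He also proved the finiteness principle, which says that extendability can be tested on subsets of bounded cardinality [9]. Sobolev spaces were treated by Fefferman, Israel and Luli [11]. The objective of this paper is to decide whether such theorems hold for the diffusion classes $B^a$.

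The answer depends on whether smooth functions can be multiplied. If they can, we obtain linear extension from arbitrary sets up to a logarithm, with no differentiable structure at all. On a manifold with a $C^k$ metric, however, the classes $B^a$ are defined for every $a$, while multiplication is guaranteed only for $a<k+2$. We show that above this order both of Fefferman's theorems fail for a generic metric. Linear methods then lose up to $d/2$ derivatives, and so do all Lipschitz continuous nonlinear methods. This is the loss incurred by minimum Sobolev norm interpolation (cf. [4]), which is therefore optimal, to within an arbitrarily small order, when $a\ge k+2+d/2$.

As to earlier negative results, linear extension is known to fail in certain limiting cases; see [3, 23] and, for metric measure spaces, the recent paper [5]. It is also known that smoothness classes defined by a Laplacian on a fractal need not be algebras [1]. We know of no earlier result on extension from arbitrary sets for diffusion classes of high order beyond the cases where these classes are classical.

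The idea behind the lower bound is as follows. Suppose that $F$ vanishes on the zero set of $H$, and that $dH\neq0$ there. Then $dF=c\,dH$ on this set. For a smooth metric, $c$ can be any smooth function. For a generic $C^k$ metric, and $F,H\in B^b$ with $b>k+2$, we prove that $c$ is locally *constant*. The reason is that the fine oscillations of the metric leave an imprint on the zero set, from which second derivatives can be read. A zero set thus transmits a number without error over a long distance, like a wire. We assemble such wires into a circuit that computes a Hadamard transform. A stable extension method would then give a retraction onto the graph of this transform with an impossibly small Lipschitz constant.

Several ingredients are borrowed. The rigidity is akin to the uniqueness of derivatives with respect to a "truly rough" path [14]. Its proof uses a two-scale expansion [2] with transverse, trace-free oscillations, as for gravitational waves [6]. Our circuits are normal graphs in the sense of Forney [13]. The bound for retractions is due to Sobczyk [26] and Lindenstrauss [17].

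Section 2 contains the definitions, and Section 3 the known results that we need. The main results are stated in Section 4. Theorem 4.1 gives the linear extension operator, Theorem 4.2 the exact loss, Theorem 4.3 the failure of the finiteness principle, and Theorem 4.4 the rigidity of zero sets. The proofs are in Section 5.

## 2. PRELIMINARIES

We state our assumptions on the space in Section 2.1. The smoothness classes and the extension problem are defined in Section 2.2, and the manifolds are introduced in Section 2.3. All functions are real valued.

### 2.1. Assumptions

Let $(\mathbb X,\rho)$ be a compact metric space with closed balls $\mathbb B(x,r)$, and let $\mu$ be a probability measure on $\mathbb X$. Let $\{\phi_j\}_{j\ge0}$ be an orthonormal basis of $L^2(\mu)$ consisting of continuous functions, with $\phi_0=1$. Let $0=\ell_0\le\ell_1\le\cdots\to\infty$, and define $L$ by $L\phi_j=\ell_j^2\phi_j$.

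**Definition 2.1.** We call $\mathbb X$ a *diffusion space* of dimension $\alpha>0$ if, for $x,y\in\mathbb X$ and $0<r,t\le1$,
$$\mu(\mathbb B(x,r))\sim r^\alpha,\qquad \Big|\sum_j e^{-\ell_j^2t}\phi_j(x)\phi_j(y)\Big|\le c\,t^{-\alpha/2}e^{-c_1\rho(x,y)^2/t}. \tag{2.1}$$

This is the setting of [7, Definition 2.1 and (2.9)] when the quasi-metric there is a metric.

**Constant convention.** The letters $c,c_1$ stand for positive constants that may change from line to line. They may depend on the constants in our hypotheses and on the smoothness indices, but never on the training set or the data. We write $A\sim B$ if $cA\le B\le c_1A$.

### 2.2. Smoothness classes and extension maps

Let $\Pi_N=\operatorname{span}\{\phi_j:\ell_j\le N\}$ and $E_N(F)=\inf_{P\in\Pi_N}\|F-P\|_\infty$. For $a>0$, the class $B^a$ consists of the continuous functions with
$$\|F\|_a:=\|F\|_\infty+\sup_{N\ge1}N^aE_N(F)<\infty .$$
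Its closed unit ball is compact in $C(\mathbb X)$. Splitting the supremum at $N=1/t$ gives
$$t^b\|F\|_b\le c(\|F\|_\infty+t^a\|F\|_a),\qquad 0<b\le a,\quad 0<t\le1. \tag{2.2}$$

For any nonempty $\mathcal C\subseteq\mathbb X$, let $B^a(\mathcal C)$ be the space of restrictions to $\mathcal C$, with the norm
$$\|f\|_{a,\mathcal C}=\inf\{\|F\|_a:F|_{\mathcal C}=f\}.$$
An *extension map* is a map $T$, not necessarily linear, with $(Tf)|_{\mathcal C}=f$. We denote by $\operatorname{ext}_{a,b}(\mathcal C)\in[0,\infty]$ the infimum of the Lipschitz constants of extension maps $T:B^a(\mathcal C)\to B^b$. This quantity does not increase when $a$ increases or $b$ decreases. By subtracting $T(0)$, we may always assume that $T(0)=0$.

### 2.3. Manifolds of finite smoothness

Let $\mathbb X$ be a closed, connected, smooth manifold of dimension $d$, and let $k\ge2$ be an integer. The set $\mathcal M^k$ of $C^k$ Riemannian metrics, with the $C^k$ topology, is a Baire space in which the smooth metrics are dense. A property is *generic* if it holds on a countable intersection of dense open sets.

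For $g\in\mathcal M^k$, take the Riemannian distance, the normalized volume, and $L=L_g=-\Delta_g$. Then (2.1) holds with $\alpha=d$, with constants that are locally uniform in $g$ [24]. If $k\geq3$, every such metric is induced by a $C^k$ embedding in a Euclidean space [22]. For noninteger $a$, we write $C^a$ for the Hölder space defined by the smooth atlas.

## 3. BACKGROUND

Section 3.1 collects the standard facts about localized operators. In Section 3.2, we compare $B^a$ with $C^a$ and record what the existing methods give for our problem.

### 3.1. Localized operators

Two consequences of (2.1) are needed. First, if $H$ is an even Schwartz function, then for every $S>\alpha$ and $0<t\le1$, the kernel of $H(t\sqrt L)$ is bounded in absolute value by
$$c\,t^{-\alpha}(1+\rho(x,y)/t)^{-S}, \tag{3.1}$$
where $c$ is controlled by finitely many seminorms of $H$ (see [21, Theorem 5.1], [7, Theorem 3.2], and [16]). In particular, these operators are uniformly bounded on $L^\infty$. Second, $\cos(t\sqrt L)$ enlarges supports by at most $c|t|$ [25], [12, Theorem 4.1].

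Fix an integer $m\geq2$ such that $2m$ exceeds the smoothness indices under discussion. Choose an even Schwartz function $\varphi$ with $1-\varphi(u)=O(u^{2m})$ and with Fourier transform supported in a small interval. Put
$$S_t=\varphi(t\sqrt L).$$
Then $S_t1=1$. If the interval is small enough, *$S_t$ enlarges supports by at most $t$*.

**Proposition 3.1.** *Let $0<t\le1$. The operator $S_t$ maps $L^\infty$ into $\bigcap_{a>0}B^a$. For $0<a<2m$,*
$$\|F-S_tF\|_\infty\le ct^a\|F\|_a,\qquad \|S_tF\|_a\le c\min\{\|F\|_a,\ t^{-a}\|F\|_\infty\}, \tag{3.2}$$
$$\|F\|_a\le c\Big(\|F\|_\infty+\sup_{0<s\le1}s^{-a}\|F-S_sF\|_\infty\Big), \tag{3.3}$$
$$t^a\|F\|_a\le c\big(\|F\|_\infty+t^{2m}\|L^mF\|_\infty\big). \tag{3.4}$$
*Moreover, $1+L:B^{a+2}\to B^a$ is an isomorphism, and*
$$\|F\|_r\le c\|(1+L)^{r/2}F\|_\infty\le c_1\|F\|_a,\qquad 0<r<a. \tag{3.5}$$

*Proof.* Let $F=\sum_{j\geq0} F_j$ be a smooth dyadic decomposition with respect to $\sqrt L$. Then $\|F\|_a\sim\sup_j2^{ja}\|F_j\|_\infty$ (cf. [7, Theorem 3.1 and (3.10)]). Applying (3.1) to each block gives
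$$\|F_j-S_tF_j\|_\infty\le c\min\{1,(2^jt)^{2m}\}\|F_j\|_\infty,\qquad \|S_tF_j\|_\infty\le c(S)(1+2^jt)^{-S}\|F_j\|_\infty$$
for every $S$, and $\|(1+L)^{r/2}F_j\|_\infty\sim2^{jr}\|F_j\|_\infty$. For large $j$ it also gives $\|F_j\|_\infty\le c2^{-2mj}\|L^mF\|_\infty$ and $\|F_j\|_\infty\le c\|F-S_{c_12^{-j}}F\|_\infty$, where $c_1$ is so large that $|\varphi(c_12^{-j}\,\cdot)|\le1/2$ on the spectral support of the block. All the assertions follow. □

### 3.2. The classical range

**Proposition 3.2.** *Let $g\in\mathcal M^k$.*

(a) *For noninteger $a<k+1$, we have $B^a=C^a$. The norms are equivalent, locally uniformly in $g$.*

(b) *For noninteger $a<k+2$, $B^a$ consists of the functions of class $C^a$ in harmonic coordinates, with equivalent norms.*

(c) *Let $u$ be smooth. Then $S_tu\to u$ in $C^2$ as $t\to0$. For every even Schwartz function $H$, the map $g\mapsto H(\sqrt{L_g})u$ is continuous from $\mathcal M^k$ to $C^2$.*

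*Proof.* For $a<2$, the block estimates above identify $B^a$ with the real interpolation space of parameters $(a/2,\infty)$ between $C(\mathbb X)$ and the domain of $L$ in $C(\mathbb X)$. For $a\ne1$ this is $C^a$, by [18, Section 3.1] and a partition of unity. The coefficients of $L$ are $C^{k-1}$, so $1+L:C^{a+2}\to C^a$ is an isomorphism for noninteger $a<k-1$ by Schauder theory [15, Chapter 6]. Proposition 3.1 now gives (a) by induction.

Harmonic charts are of class $C^{k+1-\delta}$ for all $\delta\in(0,1)$. In these charts $L=-g^{ij}\partial_i\partial_j$, with $g^{ij}\in C^{k-\delta}$ [8]. For $2<a<k+2$, we know that $F\in B^a$ exactly when $(1+L)F\in C^{a-2}$. Schauder theory in harmonic charts gives (b). For $a<2$, part (b) follows from (a).

In (c), the functions in question are bounded in $B^{5/2}=C^{5/2}$, so it suffices to prove convergence in $L^2$. This is clear for $S_tu$. The resolvent $(1+L_g)^{-1}$ is norm continuous in $g$ on $L^2$, and $H(\sqrt\lambda)$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$. This proves the second assertion. □

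Fefferman's theorems [9, 10] state the following for noninteger $b$. Every $E\subset\mathbb R^d$ has a linear extension operator $C^b(\mathbb R^d)|_E\to C^b(\mathbb R^d)$ of norm at most $c(b,d)$. Also, the trace norm of any $f:E\to\mathbb R$ is at most $c(b,d)$ times the supremum of its trace norms on subsets with at most $n(b,d)$ points.

**Proposition 3.3.** (a) *If $g\in\mathcal M^k$ and $b<k+2$ is not an integer, both of Fefferman's theorems hold for $B^b$, with constants depending on $g$ and $b$.*

(b) *On any diffusion space, if $0<b<a-\alpha/2$, then every $\mathcal C$ has a linear extension operator $B^a(\mathcal C)\to B^b$ of norm at most $c$.*

*Proof.* Part (a) follows from Proposition 3.2(b), by means of a partition of unity of class $C^b$ in harmonic charts.

For (b), let $s=b+\alpha/2$, and let $\mathcal H$ be the Hilbert space with norm $\|(1+L)^{s/2}F\|_{L^2}$. Since $s<a$, we have $B^a\subset\mathcal H$. The bound $\sum_{\ell_j\le N}\phi_j(x)^2\le cN^\alpha$, which follows from (2.1), and the Schwarz inequality give $\mathcal H\subset B^b$. The extension of least norm in $\mathcal H$ is linear in the data. □

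## 4. MAIN RESULTS

We first state the result for general diffusion spaces, and then those for manifolds. The hypothesis of the first theorem is the Leibniz inequality
$$\|FG\|_a\le c\big(\|F\|_a\|G\|_\infty+\|F\|_\infty\|G\|_a\big),\qquad F,G\in B^a. \tag{4.1}$$
It holds for every $a$ under the *product assumption* used in this subject (cf. [20]). That assumption says that, for some $A$ and every $S$,
$$E_{AN}(PQ)\le c(S)N^{-S}\|P\|_\infty\|Q\|_\infty,\qquad P,Q\in\Pi_N.$$
To deduce (4.1), take for $P$ and $Q$ the best approximations to $F$ and $G$.

**Theorem 4.1.** *Let $\mathbb X$ be a diffusion space, let $a>0$, and assume (4.1). For every nonempty $\mathcal C\subseteq\mathbb X$ there is a linear extension operator $T$ on $B^a(\mathcal C)$ such that $\|Tf\|_\infty\le c\|f\|_{a,\mathcal C}$ and*
$$E_N(Tf)\le cN^{-a}(\log 2N)^4\|f\|_{a,\mathcal C},\qquad N\ge1. \tag{4.2}$$
*In particular, $T$ is bounded into $B^b$ for every $b<a$, uniformly in $\mathcal C$.*

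In the rest of this section, $\mathbb X$ is a manifold as in Section 2.3, with $d\ge3$ and $k\ge2$. Part (a) of the next theorem restates Proposition 3.3. Part (b), our principal result, says that no stable method does better.

**Theorem 4.2.** (a) *Let $g\in\mathcal M^k$, and let $b\in(0,a]$ be a noninteger with $b<\max\{k+2,a-d/2\}$. Then every $\mathcal C$ has a linear extension operator $B^a(\mathcal C)\to B^b$ of norm at most $c$.*

(b) *For generic $g\in\mathcal M^k$, there is a compact set $\mathcal C\subset\mathbb X$ such that*
$$\operatorname{ext}_{a,b}(\mathcal C)=\infty\qquad\text{whenever } a>0,\quad b>\max\{k+2,\ a-d/2\}. \tag{4.3}$$
*For each such pair $(a,b)$, the quantity $\operatorname{ext}_{a,b}$ is unbounded on the finite subsets of $\mathcal C$.*

Thus the supremum of the attainable orders $b\le a$ is $\min\{a,\max\{k+2,a-d/2\}\}$. Every datum has, by definition, an extension in $B^a$. The loss comes entirely from requiring the extension to depend stably on the datum.

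The norm used in [7] is $\|\Delta^rF\|_\infty$, where $\Delta^r=(1+L)^{r/2}$. The optimality property [7, (4.10)] cannot be carried over to arbitrary training sets by any linear scheme.

**Corollary 4.1.** *For generic $g\in\mathcal M^k$, the following holds whenever $r>k+2$ and $r\le r'<r+d/2$. There is no constant $M$ such that every finite set $\mathcal C$ has a linear interpolation operator $\mathcal I$ satisfying*
$$\|\Delta^r\mathcal I(F|_{\mathcal C})\|_\infty\le M\|\Delta^{r'}F\|_\infty\quad\text{for all }F.$$

By Proposition 3.3(a), the finiteness principle holds at all noninteger orders below $k+2$. Above that order it fails, even if the small subsets are tested in norms of arbitrarily high order.

**Theorem 4.3.** *For generic $g\in\mathcal M^k$ and every $n\geq1$, there are a compact set $\mathcal C$, a function $f$ on $\mathcal C$, and $F_1,\dots,F_{n+1}\in\bigcap_{a>0}B^a$ with the following properties. On any $n$ points of $\mathcal C$, the function $f$ agrees with one of the $F_j$. However, $f\notin B^b(\mathcal C)$ for every $b>k+2$.*

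Both failures come from the following property.

**Definition 4.1.** A metric $g\in\mathcal M^k$ is *rigid* if the following holds for all $b>k+2$ and $1\le p<d$. Let $H_1,\dots,H_p\in B^b$ have linearly independent differentials on an open set $O$, and let $\Sigma$ be their common zero set in $O$. If $F\in B^b$ vanishes on $\Sigma$, then
$$dF=\sum_{l=1}^pc_l\,dH_l\quad\text{at the points of }\Sigma,$$
with coefficients $c_l$ that are locally constant on $\Sigma$.

**Theorem 4.4.** *A generic metric in $\mathcal M^k$ is rigid.*

We do not settle the cases $d=2$ or $k\le1$, the endpoint in (4.3), or whether the logarithm in (4.2) can be removed.

## 5. PROOFS OF THE MAIN RESULTS

We begin with two lemmas that hold on every diffusion space. The first localizes a function without multiplying it by a smooth cutoff. For $0<t\le1$, write
$$|F|_{a,t}=\|F\|_\infty+t^a\|F\|_a .$$

**Lemma 5.1.** *For $F\in B^a$, $x\in\mathbb X$ and $0<t\le1$, there is $\tilde F\in B^a$ that equals $F$ on $\mathbb B(x,t)$ and satisfies*
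$$|\tilde F|_{a,t}\le c\Big(\sup_{\mathbb B(x,3t)}|F|+t^a\|F\|_a\Big).$$

*Proof.* Put $\tilde F=(F-S_tF)+S_t(1_{\mathbb B(x,3t)}F)$. Use the support property of $S_t$ and (3.2). □

The second lemma is a substitute for Taylor's theorem.

**Lemma 5.2.** *For $x\in\mathbb X$ and $0<r\le1$, there is a closed subspace of $B^a$, of codimension at most $c\log(2/r)$, on which $\sup_{\mathbb B(x,r)}|F|\le cr^a\|F\|_a$.*

*Proof.* Let $0<t\le1$ and $\mathbb B=\mathbb B(x,4t)$. By (3.1), $S_t:L^2\to L^\infty$ has norm at most $ct^{-\alpha/2}$, and $S_t:L^2(\mathbb B)\to L^2$ has Hilbert–Schmidt norm at most $c$. Suppose that $F|_{\mathbb B}$ is orthogonal to the first $D$ right singular vectors of the latter operator. Then
$$\|S_t^2(1_{\mathbb B}F)\|_\infty\le cD^{-1/2}\sup_{\mathbb B}|F|.$$
On $\mathbb B(x,t)$ we have $S_t^2F=S_t^2(1_{\mathbb B}F)$, and by (3.2), $\|F-S_t^2F\|_\infty\le ct^a\|F\|_a$. For a sufficiently large constant $D$, it follows that
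$$\sup_{\mathbb B(x,t)}|F|\le4^{-a-1}\sup_{\mathbb B(x,4t)}|F|+ct^a\|F\|_a .$$
Impose these $D$ conditions for each $t=4^ir\le1$, $i\geq0$, and iterate. □

*Proof of Theorem 4.1.* We use two consequences of Auerbach's lemma. A $D$-dimensional subspace of a normed space is the range of a projection of norm at most $D$. A $D$-dimensional subspace of a quotient space has a linear lifting of norm at most $2D$.

For $j\ge0$, let $Z_j$ be a maximal $2^{-j}$-separated subset of $\mathbb X$. Partition $\mathbb X$ into Borel sets $Q_{j,z}\subseteq\mathbb B(z,2^{-j})$, $z\in Z_j$, and put $\theta_{j,z}=S_{2^{-j}}1_{Q_{j,z}}$. Then
$$\sum_{z\in Z_j}\theta_{j,z}=1,\qquad\operatorname{supp}\theta_{j,z}\subseteq\mathbb B(z,2^{1-j}),\qquad|\theta_{j,z}|_{a,2^{-j}}\le c .$$
Define
$$\|F\|_{(j,z)}=\|F\|_a+2^{ja}\sup_{\mathbb B(z,2^{3-j})}|F|,$$
and use the same symbol for the corresponding quotient norm on $B^a(\mathcal C)$.

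We first find linear operators $P_{j,z}$ on $B^a(\mathcal C)$, of rank at most $c(j+1)$, such that
$$\|f-P_{j,z}f\|_{(j,z)}\le c(j+1)^2\|f\|_{a,\mathcal C}. \tag{5.1}$$
For $j\le3$, take $P_{j,z}=0$. For $j>3$, Lemma 5.2 gives a subspace of codimension at most $c(j+1)$ on which $\|F\|_{(j,z)}\le c\|F\|_a$. Lifting the quotient by this subspace, we obtain a projection $P$ on $B^a$, of rank at most $c(j+1)$, with
$$\|F-PF\|_{(j,z)}\le c(j+1)\|F\|_a.$$
Let $P_{j,z}$ be a projection of $B^a(\mathcal C)$ onto $(\operatorname{ran}P)|_{\mathcal C}$ whose norm with respect to $\|\cdot\|_{(j,z)}$ is at most $c(j+1)$. If $f=F|_{\mathcal C}$, then
$$f-P_{j,z}f=(1-P_{j,z})\big((F-PF)|_{\mathcal C}\big),$$
and (5.1) follows.

Next, suppose that $\theta_{j,z}\theta_{j+1,z'}\not\equiv0$. Then $\rho(z,z')\le3\cdot2^{-j}$, so $\|\cdot\|_{(j+1,z')}\le2^a\|\cdot\|_{(j,z)}$. Lift the range of $P_{j+1,z'}-P_{j,z}$ with respect to the norm $\|\cdot\|_{(j+1,z')}$. By (5.1), this gives a linear operator $K_{j,z,z'}:B^a(\mathcal C)\to B^a$ with
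$$(K_{j,z,z'}f)|_{\mathcal C}=P_{j+1,z'}f-P_{j,z}f,\qquad\|K_{j,z,z'}f\|_{(j+1,z')}\le c(j+1)^3\|f\|_{a,\mathcal C}.$$
We define
$$Tf=\sum_{j\ge0}G_j,\qquad G_j=\sum_{z,z'}\theta_{j,z}\,\theta_{j+1,z'}\,K_{j,z,z'}f .$$

Let $\|f\|_{a,\mathcal C}=1$ and $t=2^{-j}$. Each term of $G_j$ is supported in $\mathbb B(z',t)$, so we may replace $K_{j,z,z'}f$ in it by the localization from Lemma 5.1. By (4.1), the norm $|\cdot|_{a,t}$ is submultiplicative up to a constant. Each term therefore has $|\cdot|_{a,t}$-norm at most $c(j+1)^3t^a$.

The balls $\mathbb B(z',2t)$ have bounded overlap, and each $z'$ occurs with boundedly many $z$. Hence $\|G_j\|_\infty\le c(j+1)^3t^a$. For $s\le t$, the support property of $S_s$ and (3.2) similarly give
$$\|G_j-S_sG_j\|_\infty\le c(j+1)^3s^a.$$
For $s>t$, this follows from the bound on $\|G_j\|_\infty$. By (3.3), $\|G_j\|_a\le c(j+1)^3$. Thus the series for $Tf$ converges uniformly, $\|Tf\|_\infty\le c$, and
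$$E_N(Tf)\le c\sum_{j\ge0}(j+1)^3\min\{N^{-a},2^{-ja}\}\le cN^{-a}(\log2N)^4 .$$
On $\mathcal C$, the sum $G_0+\dots+G_{j-1}$ telescopes to $\sum_z\theta_{j,z}P_{j,z}f$. By (5.1), this differs from $f$ by at most $c(j+1)^22^{-ja}$. Hence $Tf=f$ on $\mathcal C$. □

From now on, $\mathbb X$ is a manifold, $d\ge3$ and $k\ge2$. We prove Theorem 4.4 next, since the remaining results depend on it. Write $\mathcal G_g=(1+L_g)^{-1}$. By Schauder theory, $\mathcal G_g:C^{1/2}\to C^{5/2}$ is norm continuous in $g\in\mathcal M^k$.

By a *wave* we mean a pair $(\omega,\beta)$, where $\omega$ is a smooth function, $\beta$ is a smooth symmetric contravariant 2-tensor, and $d\omega\ne0$ on $\operatorname{supp}\beta$. Let $\beta_g$ be the pointwise $g$-orthogonal projection of $\beta$ onto the symmetric tensors that annihilate $d\omega$ and have zero $g$-trace. Put
$$\mathcal D_gu=|d\omega|_g^{-2}\operatorname{div}_g(\beta_g\,du),\qquad\eta(\epsilon)=\epsilon^{k+2}/|\log\epsilon| .$$
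Both $\beta_g$ and $\mathcal D_gu$ are taken to be zero off $\operatorname{supp}\beta$.

**Lemma 5.3.** *Let $\bar g$ be a smooth metric, $(\omega,\beta)$ a wave, and $0<\sigma<1$. For small $\epsilon>0$, define $g_\epsilon$ by*
$$g_\epsilon^{-1}=\bar g^{-1}+t\cos(\omega/\epsilon)\beta_{\bar g},\qquad t=\epsilon^k/|\log\epsilon| .$$
*As $\epsilon\to0$, we have $g_\epsilon\to\bar g$ in $\mathcal M^k$, and*
$$\big\|\mathcal G_{g_\epsilon}-\mathcal G_{\bar g}-\eta(\epsilon)\cos(\omega/\epsilon)\mathcal D_{\bar g}\mathcal G_{\bar g}\big\|_{C^{k+\sigma}\to C(\mathbb X)}=o(\eta(\epsilon)).$$

*Proof.* The first assertion holds because $t\epsilon^{-k}\to0$. In the rest of the proof, differential operators refer to $\bar g$, and $\eta=\eta(\epsilon)=t\epsilon^2$. Take $v$ in the unit ball of $C^{k+\sigma}$, possibly depending on $\epsilon$, and put
$$u=\mathcal G_{g_\epsilon}v,\qquad \bar u=\mathcal G_{\bar g}v,\qquad q=\mathcal D_{\bar g}\bar u,\qquad w=\eta\cos(\omega/\epsilon)q.$$
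Then $\bar u$ is bounded in $C^{k+2+\sigma}$, and so $q$ is bounded in $C^{2+\sigma}$.

Since $\beta_{\bar g}$ is trace-free, the ratio of the two volume forms is $J=1+O(t^2)$. The equation for $u$ is
$$\mathcal Pu:=Ju-\operatorname{div}(Jg_\epsilon^{-1}du)=Jv.$$
Since $\beta_{\bar g}\,d\omega=0$,
$$\operatorname{div}\big(t\cos(\omega/\epsilon)\beta_{\bar g}\,d\bar u\big)=t\cos(\omega/\epsilon)|d\omega|^2q .$$
With $q_1=2\langle d\omega,dq\rangle+q\Delta\omega$, we also have
$$\Delta w=-t\cos(\omega/\epsilon)|d\omega|^2q-t\epsilon\sin(\omega/\epsilon)q_1+\eta\cos(\omega/\epsilon)\Delta q .$$
The terms of order $t$ cancel, so that
$$\mathcal P(\bar u+w-u)=t\epsilon\sin(\omega/\epsilon)q_1+\eta\cos(\omega/\epsilon)(q-\Delta q)+O(t^2)+\operatorname{div}O(t^2).$$
The $O(t^2)$ terms are measured in the uniform norm, and $t^2=o(\eta)$ because $k\ge2$. The vector field $W=q_1|d\omega|^{-2}\nabla\omega$ is bounded in $C^{1+\sigma}$, and
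$$t\epsilon\sin(\omega/\epsilon)q_1=\eta\cos(\omega/\epsilon)\operatorname{div}W-\eta\operatorname{div}\big(\cos(\omega/\epsilon)W\big).$$

Consequently, $e=(\bar u+w-u)/\eta$ solves $\mathcal Pe=f_0+\operatorname{div}f_1$, where $f_0$ and $f_1$ are uniformly bounded. Up to terms that tend to zero uniformly, they are products of $\cos(\omega/\epsilon)$ with equicontinuous amplitudes supported in $\operatorname{supp}\beta$. Hence they tend weakly to zero.

By the energy estimate and the De Giorgi–Nash theorem [15, Theorem 8.24], $e$ is bounded in $W^{1,2}$ and in some Hölder space. The coefficients of $\mathcal P$ converge uniformly, so every limit of $e$ solves $(1+L_{\bar g})e=0$ and is zero. Thus $e\to0$ uniformly. □

*Proof of Theorem 4.4.* Fix a countable family of waves such that, at each $x\in\mathbb X$, the pairs $(d\omega(x),\beta(x))$ are dense among all pairs of a covector and a symmetric tensor. Linear functions and constant tensors with rational coefficients in finitely many charts, suitably cut off, will do.

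For each wave in the family, each rational $\sigma\in(0,1)$, and each integer $n\ge3$, consider the set of those $g$ for which there are a smooth metric $\bar g$ and $0<\epsilon<1/n$ with
$$\|g-\bar g\|_{C^k}<1/n,\qquad\|\mathcal G_{\bar g}\|_{C^{k+\sigma}\to C^{k+2+\sigma}}\le|\log\epsilon|, \tag{5.2}$$
$$\big\|\mathcal G_g-\mathcal G_{\bar g}-\eta(\epsilon)\cos(\omega/\epsilon)\mathcal D_{\bar g}\mathcal G_{\bar g}\big\|_{C^{k+\sigma}\to C(\mathbb X)}<\eta(\epsilon)/n. \tag{5.3}$$
This set is open, and it is dense by Lemma 5.3. We show that a metric $g$ belonging to all these sets is rigid.

Let $b,H_l,\Sigma,F$ be as in Definition 4.1, and let $x_0\in\Sigma$. By Propositions 3.1 and 3.2(c), we can complete $H_1,\dots,H_p$ by functions in $B^b$ to a $C^2$ chart $H=(H_1,\dots,H_d)$ near $x_0$. Put $\Phi=F\circ H^{-1}$ and $y_0=H(x_0)$. Near $y_0$, $\Phi$ vanishes on the subspace $\{y_1=\dots=y_p=0\}$, and $c_l=\partial_l\Phi\circ H$. It suffices to prove that
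$$\nabla^2\Phi(y_0)=0, \tag{5.4}$$
since the same argument applies at the nearby points of $\Sigma$.

Let $x(s)=H^{-1}(y_0+se_d)$. This curve lies in $\Sigma$ because $p<d$. Take a wave in our family with $\lambda:=d\omega(x'(0))\ne0$, and a positive rational $\sigma<\min\{1,b-k-2\}$. By Propositions 3.1 and 3.2(a), the functions $(1+L_g)F$ and $(1+L_g)H_l$ belong to $C^{k+\sigma}$. Let $\bar g_n,\epsilon_n$ satisfy (5.2) and (5.3), write $\eta_n=\eta(\epsilon_n)$, and put
$$\bar F_n=\mathcal G_{\bar g_n}(1+L_g)F,\qquad\bar H_n=\mathcal G_{\bar g_n}(1+L_g)H .$$
These converge to $F$ and $H$ in $C^2$. By (5.3), we have uniformly
$$F=\bar F_n+\eta_n\cos(\omega/\epsilon_n)\mathcal D_gF+o(\eta_n),\qquad H=\bar H_n+\eta_n\cos(\omega/\epsilon_n)\mathcal D_gH+o(\eta_n).$$

For large $n$, the functions $\Phi_n=\bar F_n\circ\bar H_n^{-1}$ are defined on a fixed ball about $y_0$, where they converge to $\Phi$ in $C^2$. By (5.2) and the chain rule,
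$$\|\Phi_n\|_{C^{k+2+\sigma}}\le C|\log\epsilon_n|^{C},$$
with $C$ independent of $n$. Taylor's formula at $\bar H_n(x)$ gives, near $x_0$,
$$\Phi_n\circ H=F-\eta_n\cos(\omega/\epsilon_n)\,q+o(\eta_n), \tag{5.5}$$
where $q$ is the continuous function
$$q=\mathcal D_gF-\sum_l(\partial_l\Phi\circ H)\,\mathcal D_gH_l=|d\omega|_g^{-2}\sum_{i,l}(\partial_i\partial_l\Phi\circ H)\,\beta_g(dH_i,dH_l).$$

Choose $s_0=O(\epsilon_n)$ with $\omega(x_0)+\lambda s_0\in2\pi\epsilon_n\mathbb Z$, and put $s_j=s_0+j\pi\epsilon_n/\lambda$ for $0\le j\le k+3$. Since $F(x(s_j))=0$, (5.5) shows that
$$\Phi_n(y_0+s_je_d)=(-1)^{j+1}\eta_nq(x_0)+o(\eta_n).$$
Taking the difference of order $k+3$, we obtain
$$2^{k+3}\eta_n|q(x_0)|\le C\epsilon_n^{k+2+\sigma}|\log\epsilon_n|^{C}+o(\eta_n)=o(\eta_n).$$
Hence $q(x_0)=0$.

Let $\mathcal Q=\sum_{i,l}\partial_i\partial_l\Phi(y_0)\,dH_i\otimes dH_l$, a symmetric form on $T_{x_0}\mathbb X$. By the density of our family and continuity, $\mathcal Q$ pairs to zero with every trace-free symmetric tensor that annihilates some nonzero covector. Since $d\ge3$, the tensor $v\otimes v'+v'\otimes v$ is of this kind whenever $v\perp v'$. So $\mathcal Q(v,v')=0$ for all orthogonal pairs, and $\mathcal Q$ is a multiple of $g$. Finally,
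$$\mathcal Q(x'(0),x'(0))=\partial_d^2\Phi(y_0)=0.$$
Thus $\mathcal Q=0$, which is (5.4). □

To apply rigidity, we need zero sets to persist under small perturbations.

**Lemma 5.4.** *Let the smooth functions $h_1,\dots,h_p$ vanish on a compact arc $\gamma\subset\mathbb R^d$ and have independent gradients there. Let $\delta>0$. If $H_1,\dots,H_p$ are sufficiently close to them in $C^1$ on a fixed neighborhood of $\gamma$, there is a continuous map from $\gamma$ into $\{H_1=\dots=H_p=0\}$ that moves no point by more than $\delta$.*

*Proof.* By the inverse function theorem, applied uniformly for $x\in\gamma$, the system $H_i(x+\sum_l\lambda_l\nabla h_l(x))=0$, $1\le i\le p$, has a unique small solution $\lambda(x)\in\mathbb R^p$. It is continuous in $x$, and tends to zero uniformly as $H\to h$. □

This is enough for Theorem 4.3, which uses a single zero set.

*Proof of Theorem 4.3.* Let $g$ be rigid. Work in a chart containing the box $D=[0,1]\times[-1,1]^{d-1}$. Let $h$ be smooth, compactly supported in the chart, and equal to $x_d$ near $D$. Cut $D$ perpendicularly to $e_1$ into congruent closed slabs $D_0,\dots,D_{n+2}$, numbered from left to right. For $1\le j\le n+1$, let $\chi_j(x_1)$ be smooth, equal to $1$ to the left of the middle third of $D_j$, and equal to $0$ to the right of it. For small $\tau$, put
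$$H=S_\tau h,\qquad F_j=S_\tau(\chi_jh),\qquad\mathcal C=D_0\cup D_{n+2}\cup\{x\in D:H(x)=0\}.$$
Let $f=H$ on $D_0$ and $f=0$ on the rest of $\mathcal C$.

By the support property of $S_\tau$, within $D$ we have $F_j=H$ to the left of $D_j$ and $F_j=0$ to its right, including the two end faces. Hence $F_j=f$ at every point of $\mathcal C$ that is not strictly between these faces. Any $n$ points avoid one of the $n+1$ regions so excluded.

Suppose that $F\in B^b$, $b>k+2$, extends $f$. For small $\tau$, Proposition 3.2(c) and Lemma 5.4 show that $dH\ne0$ on $D$, and that $\{H=0\}$ contains a path in the interior of $D$ joining the interiors of $D_0$ and $D_{n+2}$. By rigidity, $dF$ is a constant multiple of $dH$ along this path. The multiple is $1$ at one end and $0$ at the other, a contradiction. □

Theorem 4.2 requires more preparation. The next lemma is due to Sobczyk [26] for linear maps, and the reduction to that case is due to Lindenstrauss [17]. We include the short proof. Let $w\ge2$ be a power of $2$, let $\mathbf H$ be an orthogonal $w\times w$ matrix with entries $\pm w^{-1/2}$, and put
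$$Y=\{(\mathbf x,\mathbf H\mathbf x):\mathbf x\in\mathbb R^w\}\subset\mathbb R^{2w}.$$
We give $\mathbb R^{2w}$ the maximum norm $|\cdot|_\infty$.

**Lemma 5.5.** *Every retraction $P$ of $\mathbb R^{2w}$ onto $Y$ has Lipschitz constant at least $\sqrt w/2$.*

*Proof.* Suppose that $P$ is $M$-Lipschitz. Its convolution $\tilde P$ with a smooth, compactly supported probability density is $M$-Lipschitz and takes values in $Y$. Also, $\tilde P(y)-y$ is bounded on $Y$. Average the derivative of $\tilde P$ over larger and larger balls in $Y$, and take a subsequential limit. By the divergence theorem, the limit is a linear projection $\mathbf P$ onto $Y$, and its norm is at most $M$.

The matrix $\mathbf A=\begin{pmatrix}0&\mathbf H^T\\ \mathbf H&0\end{pmatrix}$ is the identity on $Y$. Hence
$$w=\operatorname{tr}\mathbf P=\operatorname{tr}(\mathbf A\mathbf P)\le w^{-1/2}\sum_{i,j}|\mathbf P_{ij}|\le2\sqrt w\,M.\qquad\square$$

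We now build a smooth model of the subspace $Y$ in the cube $Q=(-1,1)^d$.

**Definition 5.1.** A *wire* is a smooth embedded open arc $\gamma\subset Q$, together with functions $h_1,\dots,h_p$, $p\in\{1,2\}$, that are smooth near $\gamma$, vanish on $\gamma$, and have independent gradients at each point of $\gamma$. A function $u$ *conforms* to the wire if it is a linear combination of the $h_l$ in a neighborhood of $\gamma$. It *obeys* the wire if $\nabla u=\sum_lc_l\nabla h_l$ on $\gamma$, with constants $c_l$.

**Lemma 5.6.** *Let $0<R\le1/2$, and let $z_1,\dots,z_{2w}\in[-1/2,1/2]^d$ be $R$-separated. There exist finitely many wires, a finite set $Z\subset Q$ that is $R$-dense in $Q$, a number $\kappa\in(0,1)$, and a linear map $y\mapsto u_y$ from $\mathbb R^{2w}$ to $C_c^\infty(Q\setminus Z)$ such that, with*
$$\Lambda(u)=\frac R{1+\kappa}\big(\partial_du(z_i)\big)_{i=1}^{2w},$$
*the following statements hold.*

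(a) *$|\nabla^ju_y|\le c(d,m)R^{-j}|y|_\infty$ for $0\le j\le2m$.*

(b) *If $y\in Y$, then $u_y$ conforms to every wire, and $\Lambda(u_y)=y$.*

(c) *If $u\in C^2(Q)$ obeys every wire, then $\Lambda(u)\in Y$.*

*Proof.* We first describe $Y$ by a finite graph. It has $2w$ *terminals*, of degree one, and a number of *nodes*, of degree three. Terminal $i$ holds a number $y_i$, which it assigns to its edge. A node holds a vector $\mathbf c\in\mathbb R^2$, and assigns to its three edges the numbers $\xi_j\cdot\mathbf c$, where $\xi_1,\xi_2,\xi_3$ are nonzero vectors attached to the node. A *state* is a choice of all the $y_i$ and $\mathbf c$ for which the two ends of each edge $e$ assign the same number $y_e$.

A node with $\xi_1=\xi_2=\xi_3$ copies a number. A node with $\xi_1,\xi_2$ independent and $\xi_3=\lambda\xi_1+\lambda'\xi_2$ forms a linear combination of two numbers. Make $w$ copies of each of the first $w$ terminal values, form the row sums prescribed by $\mathbf H$, and send them to the last $w$ terminals. The terminal vectors of the states of this graph form exactly the space $Y$.

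Since $d\ge3$, the graph can be embedded as a compact set $\Gamma\subset Q$, with smooth edges, as follows. Terminal $i$ is at $z_i$. The set $\Gamma$ meets the closed ball of radius $R/3$ about $z_i$ only in the radius parallel to $e_1$. Each node has three short straight *arms*, in the directions $e_1,-e_1,e_2$.

To each state we attach, linearly, a smooth function $v$ near $\Gamma$. Near the radius at $z_i$, let
$$v=y_i(x-z_i)_d/R.$$
At a node, translate the origin to the node and put $\mathbf h(x)=(x_3,\,x_1x_2)$. Both components vanish on the arms. Their gradients there are independent, except at the node itself. For arm $j$, choose $\mathbf p_j,\mathbf q_j\in\mathbb R^2\setminus\{0\}$ with $\xi_j\cdot\mathbf p_j=1$ and $\xi_j\cdot\mathbf q_j=0$, and write
$$\mathbf c=(\xi_j\cdot\mathbf c)\mathbf p_j+c_j'\mathbf q_j.$$
Let $s$ be the linear coordinate along the arm, normalized to run from $0$ to $1$. Let $\chi$ be smooth, with $\chi=1$ for $s\le1/4$, $\chi>0$ for $s<1/2$, and $\chi=0$ for $s\ge1/2$. Near arm $j$, put
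$$v=(\xi_j\cdot\mathbf c)\,\mathbf p_j\cdot\mathbf h+c_j'\,\chi(s)\,\mathbf q_j\cdot\mathbf h. \tag{5.6}$$
Near the node, all three formulas reduce to $\mathbf c\cdot\mathbf h$.

Remove the portions $s\le1/2$ of the arms. At both ends of what remains of an edge $e$, the function $v$ is $y_e$ times a fixed function that vanishes on $e$ and has nonzero gradient. These two functions extend to a single function $h_e$ with the same properties along the whole remaining arc. Indeed, their gradients can be joined by a nowhere vanishing normal field, since $\mathbb R^{d-1}\setminus\{0\}$ is connected. Take the corresponding function that is linear on the fibers of a tubular neighborhood, and attach the two given functions by a partition of unity. Put $v=y_eh_e$ there.

Choose a finite $R$-dense set $Z\subset Q$ disjoint from $\Gamma$ and from the closed balls of radius $R/4$ about the $z_i$. Multiply $v$ by a fixed cutoff that equals $1$ near $\Gamma$, so that $v\in C_c^\infty(Q\setminus Z)$. For $y\in\mathbb R^{2w}$, choose, linearly in $y$, a state whose terminal vector is the orthogonal projection of $y$ onto $Y$. Call its function $v_y$. Fix a smooth $\psi\ge0$, supported in $\{|x|<1/4\}$, with $\psi(0)=1$, and define
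$$u_y=\sum_iy_i\psi_i+\kappa v_y,\qquad\psi_i(x)=\frac{(x-z_i)_d}R\,\psi\Big(\frac{x-z_i}R\Big).$$
The $\psi_i$ have disjoint supports, so (a) holds when $\kappa$ is small enough.

The wires are of two kinds. The portion $0<s<1/2$ of arm $j$ carries the two functions $\kappa\,\mathbf p_j\cdot\mathbf h$ and $\kappa\chi\,\mathbf q_j\cdot\mathbf h$. The remaining open portion of an edge $e$ carries the function $\kappa h_e$, or $\psi_i+\kappa h_e$ if $e$ ends at $z_i$. In the last case, the gradient on the radius at $z_i$ is $R^{-1}(\psi((x-z_i)/R)+\kappa)e_d\ne0$. Part (b) is now immediate.

Let $u\in C^2(Q)$ obey every wire. On arm $j$ near a node, $\nabla u=\kappa\nabla(\mathbf c^{(j)}\cdot\mathbf h)$ for a constant vector $\mathbf c^{(j)}$. Evaluating at the node and differentiating along the arm, we find
$$\kappa\,\mathbf c^{(j)}=\big(\partial_3u(0),\ \partial_1\partial_2u(0)\big).$$
So $\mathbf c^{(j)}=\mathbf c$ is the same on the three arms. By the continuity of $\nabla u$ at $s=1/2$, the coefficient of $u$ on the adjoining wire of the second kind is $\xi_j\cdot\mathbf c$. By continuity at $z_i$, its coefficient on the wire ending there is $\Lambda(u)_i$. These vectors and numbers form a state, and therefore $\Lambda(u)\in Y$. □

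The next proposition transfers the model to nearby rigid metrics.

**Proposition 5.1.** *Let $Q\subset\mathbb X$ be an open cube with compact closure in a smooth chart. Let $a,M>0$ and $b>\max\{k+2,a-d/2\}$, and let $\bar g$ be a smooth metric. For every rigid $g$ sufficiently close to $\bar g$ in $\mathcal M^k$, there is a compact set $K\subset Q$ such that $\operatorname{ext}_{a,b}(\mathcal C)\ge M$ whenever $\mathcal C\cap Q=K$.*

*Proof.* Identify $Q$ with $(-1,1)^d$, and take $2m>\max\{a,b\}$. In this proof, constants may depend on $\bar g,Q,a,b$. They are uniform for $g$ near $\bar g$, and independent of the small number $R$, which is chosen at the end. Apply Lemma 5.6 with $w\ge cR^{-d}$.

*Step 1. An estimate for $\Lambda$.* We claim that
$$|\Lambda(V)|_\infty\le cR^b\|V\|_b\qquad\text{if }V\in B^b,\quad V|_Z=0. \tag{5.7}$$
By Proposition 3.2(a) and (2.2),
$$t\|\nabla F\|_\infty\le c\big(\|F\|_\infty+t^{3/2}\|F\|_{C^{3/2}}\big)\le c|F|_{b,t}.$$
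Lemma 5.1 turns this into the local estimate
$$t\sup_{\mathbb B(x,t)}|\nabla V|\le c\Big(\sup_{\mathbb B(x,3t)}|V|+t^b\|V\|_b\Big). \tag{5.8}$$
Every $x\in Q$ is within $cR$ of a zero of $V$. With $t=AR$ and $A$ a sufficiently large constant, (5.8) therefore gives
$$|V(x)|\le\tfrac12\sup_{\mathbb B(x,3t)}|V|+cR^b\|V\|_b,\qquad x\in Q.$$
Starting in $\mathbb B(z_i,3t)$, we can iterate this at least $c_1/R$ times without leaving $Q$. Hence, on that ball,
$$|V|\le(2^{-c_1/R}+cR^b)\|V\|_b\le cR^b\|V\|_b.$$
One more application of (5.8) proves (5.7).

*Step 2. Transfer of the model.* Suppose that the proposition is false. Then there are rigid metrics $g$, arbitrarily close to $\bar g$, for which every compact $K\subset Q$ is of the form $\mathcal C\cap Q$ with $\operatorname{ext}_{a,b}(\mathcal C)<M$.

Exhaust each wire $\gamma$ by increasing compact subarcs $\gamma^\nu$, $\nu=1,2,\dots$, and fix $\nu$ for the moment. Choose a compact neighborhood $O^\nu\subset Q$ of $\gamma^\nu$, near which the $h_l$ have independent gradients and span the functions $u_y$, $y\in Y$. Cut off the $h_l$ away from $O^\nu$, so that they are smooth on $\mathbb X$. Using the operator $S_\tau$ of the metric $g$, put
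$$U_y=S_\tau u_y,\qquad H_l=S_\tau h_l .$$
We first choose $\tau$ small, and then choose one of the above metrics $g$ very close to $\bar g$. In this way we can arrange the following.

1. $U_y$ is supported in $Q\setminus Z$, and $\|U_y-u_y\|_{C^1}\le|y|_\infty/\nu$.
2. $\|U_y\|_a\le cR^{-a}|y|_\infty$ and $\|U_y\|_b\le cR^{-b}|y|_\infty$.
3. For each wire, the $H_l$ are within $1/\nu$ of the $h_l$ in $C^1$. On $O^\nu$ they have independent gradients and span the functions $U_y$, $y\in Y$.
4. For each wire, there is a continuous map from $\gamma^\nu$ into the common zero set of the $H_l$ in the interior of $O^\nu$, which moves points by at most $1/\nu$.

Properties 1, 3 and 4 follow from the linearity and support property of $S_\tau$, Proposition 3.2(c), and Lemma 5.4. For property 2, note that when $g=\bar g$, Lemma 5.6(a) gives
$$\|L^mS_\tau u_y\|_\infty=\|S_\tau L^mu_y\|_\infty\le cR^{-2m}|y|_\infty,$$
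with $c$ independent of $\tau$. By Proposition 3.2(c), applied to the function $s^{2m}\varphi(\tau s)$ and the finite dimensional family $\{u_y\}$, the same bound on $\|L_g^mU_y\|_\infty$ holds with $2c$ for $g$ near $\bar g$. Now use (3.4) with $t=R$.

Let $K$ be the union of $Z$ and, over all wires, the common zero sets of the $H_l$ in $O^\nu$. By our supposition, there are a set $\mathcal C$ with $\mathcal C\cap Q=K$ and an $M$-Lipschitz extension map $T:B^a(\mathcal C)\to B^b$ with $T(0)=0$. Define
$$V_y^\nu=U_y-T(U_y|_{\mathcal C}),\qquad P_\nu(y)=\Lambda(V_y^\nu),\qquad y\in\mathbb R^{2w}.$$
Every $V_y^\nu$ vanishes on $K$. By (5.7) and property 2,
$$|P_\nu(y)-P_\nu(y')|_\infty\le c(1+MR^{b-a})|y-y'|_\infty. \tag{5.9}$$

*Step 3. Passage to the limit.* Let $\nu\to\infty$, with $R$ fixed. Since $P_\nu(0)=0$, a subsequence of the $P_\nu$ converges locally uniformly to a map $P$ satisfying (5.9).

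If $y\in Y$, then $U_y|_{\mathcal C}=0$ by properties 1 and 3. Hence $V_y^\nu=U_y$, and $P(y)=\Lambda(u_y)=y$.

Now let $y$ be arbitrary. By property 2 and Proposition 3.2(a), the functions $V_y^\nu$ are bounded in $C^{5/2}$. A further subsequence converges in $C^2$ to some $V$, and $P(y)=\Lambda(V)$. Our metrics are rigid, so
$$\nabla V_y^\nu=\sum_lc_l^\nu\nabla H_l$$
along the path in property 4, with constants $c_l^\nu$. These constants are bounded in $\nu$, because the $\nabla h_l$ are independent at any fixed point of the wire. In the limit, $V$ obeys every wire. Lemma 5.6(c) gives $P(y)\in Y$.

Thus $P$ is a retraction onto $Y$. By Lemma 5.5 and (5.9),
$$c_1R^{-d/2}\le\sqrt w/2\le c(1+MR^{b-a}).$$
Since $b-a>-d/2$, this is false when $R$ is small enough. □

*Proof of Theorem 4.2.* Part (a) follows from Proposition 3.3 and the inequality $\|f\|_{b,\mathcal C}\le\|f\|_{a,\mathcal C}$.

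For (b), enumerate as $(a_n,b_n,M_n)$ all triples of positive rationals with $b_n>\max\{k+2,a_n-d/2\}$. Choose disjoint coordinate cubes $Q_n$ that shrink to a point $x_*$ lying in none of them. Let $\mathcal O_n$ be the union, over all smooth $\bar g$, of the open neighborhoods given by Proposition 5.1 for $(Q_n,a_n,b_n,M_n)$. Each $\mathcal O_n$ is open and dense. By Theorem 4.4, a generic $g$ is rigid and belongs to every $\mathcal O_n$.

For such a metric, let $K_n\subset Q_n$ be the compact sets from Proposition 5.1, and put
$$\mathcal C=\{x_*\}\cup\bigcup_nK_n .$$
This set is compact, and $\operatorname{ext}_{a_n,b_n}(\mathcal C)\ge M_n$ for every $n$. This proves (4.3) for rational pairs. Given a real pair $(a,b)$ in (4.3), choose rationals $a'>a$ and $b'<b$ satisfying the same strict inequality. Then
$$\operatorname{ext}_{a,b}(\mathcal C)\ge\operatorname{ext}_{a',b'}(\mathcal C)=\infty.$$

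Finally, let $\mathcal C_n$ be increasing finite subsets of $\mathcal C$ with dense union. Suppose that each has an $M$-Lipschitz extension map $T_n:B^a(\mathcal C_n)\to B^b$ with $T_n(0)=0$. Closed balls of $B^b$ are compact in $C(\mathbb X)$, so
$$Tf=\lim_nT_n(f|_{\mathcal C_n})$$
exists along a fixed free ultrafilter. This is an $M$-Lipschitz extension map for $\mathcal C$, contrary to (4.3). □

*Proof of Corollary 4.1.* Choose $a$ with $r'<a<r+d/2$. By (3.5), operators with the stated bound would give $\operatorname{ext}_{a,r}(\mathcal C)\le cM$ for all finite $\mathcal C$. This contradicts Theorem 4.2(b). □
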